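\documentclass[10pt,reqno]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\O{\Omega}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\R{\mathbb{R}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ddiv}{div}

\begin{document}
\title{Crouzeix--Raviart Approximation of Dirichlet Boundary Control Problems on Convex Polytopes without Shape Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This article studies box-constrained $L_2$ Dirichlet boundary control of the Laplace equation on a convex polytope in $\R^d$, $d\ge2$, with Crouzeix--Raviart states and piecewise constant controls. When a gradient penalty on a thin boundary layer is added to the discrete cost, the control error is $O(R^{1/2})$ for $L_2$ targets on every conforming simplicial mesh, with a constant independent of the mesh. Here $R$ is the largest circumradius if $d=2$ and an analogous length if $d\geq3$. For H\"older continuous targets on a polygon with largest angle $\pi/\lambda$, the error is $O(R^{\min\{1,\lambda-1/2\}})$, with an extra factor $|\log R|^{1/2}$ if $\lambda=3/2$. The planar rates are sharp. The same bounds hold without the penalty under a geometric condition that requires neither a minimum angle nor quasi-uniformity. Some condition is needed: for each $s>1/4$ there are shape-regular meshes of a square and an $L_2$ target for which the unpenalized method does not converge with order $h^s$.
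\end{abstract}

\section{Introduction}

Let $\O\subset\R^d$, $d\ge2$, be a bounded convex polytope whose boundary $\Gamma$ consists of the faces $\Gamma_1,\dots,\Gamma_m$. Given $y_d\in L_2(\O)$, $\alpha>0$ and real numbers $u_a<0<u_b$, we minimize
\begin{equation}\label{cost}
J(y,u):=\frac12\int_\O|y-y_d|^2\,dx+\frac\alpha2\int_\Gamma|u|^2\,ds
\end{equation}
over $u\in U_{ad}:=\{u\in L_2(\Gamma):u_a\le u\le u_b\}$, where $y$ solves
\begin{equation}\label{state}
-\Delta y=0\quad\text{in }\O,\qquad y=u\quad\text{on }\Gamma.
\end{equation}
As the datum is only square integrable, \eqref{state} is read in the ultra weak sense. With $X:=H^2(\O)\cap H^1_0(\O)$, the state $y=Su\in L_2(\O)$ is defined by
\begin{equation}\label{uw}
(Su,\Delta q)=\langle u,\partial_nq\rangle\qquad\forall\,q\in X,
\end{equation}
where $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ are the inner products of $L_2(\O)$ and $L_2(\Gamma)$.

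For $d=2,3$, write $\pi/\lambda$ for the largest interior, respectively dihedral, angle of $\O$. Conforming linear elements on convex polygons were analyzed by Casas and Raymond \cite{CR} and by May, Rannacher and Vexler \cite{MRV}, with control errors of every order below $\min\{1,\lambda/2\}$. Apel, Mateos, Pfefferer and R\"osch \cite{AMPR} reached every order below $\min\{1,\lambda-1/2\}$ for smooth targets. Pfefferer and Vexler \cite{PV} obtained these orders on convex polyhedra, and first order up to a logarithm when $\lambda>3/2$. These works use quasi-uniform meshes. Higher orders are known on superconvergence meshes \cite{AMPR} and on meshes with a prescribed grading towards $\Gamma$ \cite{PW}. A mixed method is studied in \cite{GY}.

The combination of Crouzeix--Raviart (CR) states with piecewise constant controls is studied in \cite{CG} and by Chowdhury and Shallu \cite{CS}. The main theorem of \cite{CS} states that, on shape-regular meshes of a convex polygon and for $y_d\in L_2(\O)$,
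\begin{equation}\label{old}
\|\bar u-\bar u_h\|_{L_2(\Gamma)}\le Ch^{1/2-\epsilon}\qquad\text{for every }\epsilon>0 .
\end{equation}

We keep the spaces of \cite{CS} and improve both the rate and the class of meshes. The mesh size is measured by a length $R$, defined in Section \ref{sec:disc}. It is the largest circumradius when $d=2$, and is then comparable to $h$ under the maximum angle condition. Theorem \ref{main} states that
\begin{equation}\label{new}
\|\bar u-\bar u_h\|_{L_2(\Gamma)}+\|\bar y-\bar y_h\|_{L_2(\O)}
\le C\Big(R^{1/2}\Big\|\frac{R}{R+\dist(\cdot,\Gamma)}D^2p\Big\|_{L_2(\O)}+R\|y_d\|_{L_2(\O)}\Big),
\end{equation}
where $p$ is the adjoint state, in each of the following two situations.
\begin{itemize}
\item The mesh is an \emph{arbitrary} conforming simplicial mesh, and the discrete cost contains the extra term $\frac R2\int|\nabla_hy_h|^2$, taken over the elements within distance $R$ of $\Gamma$. Then $C$ depends only on $\O$ and $\alpha$.
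\item The scheme is that of \cite{CS}, and the mesh satisfies Definition \ref{adm}. In the plane this covers, for instance, maximum angle meshes whose boundary triangles have diameter comparable to $h$, and arbitrarily graded meshes with all angles at least $36^\circ$.
\end{itemize}
In both situations \eqref{new} gives the order $1/2$, without $\epsilon$, for $L_2$ targets in every dimension. For H\"older targets on polygons it gives the endpoint order $\min\{1,\lambda-1/2\}$, with a logarithm only if $\lambda=3/2$. For $H^1$ targets on polyhedra with $\lambda>3/2$ it gives first order without a logarithm (Corollary \ref{rates}).

The penalty cannot simply be dropped on general meshes. Theorem \ref{counter} shows that without it, shape regularity alone guarantees no order above $1/4$ for $L_2$ targets. In particular, \eqref{old} is false in the generality in which it is stated in \cite{CS}.

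Several ingredients have antecedents. Shape-independent CR estimates for the Poisson and Stokes problems are due to Acosta and Dur\'an \cite{AD} and, in terms of the circumradius, to Kobayashi and Tsuchiya \cite{KT}; Lemma \ref{cons} is a variant of these. Oswald \cite{Osw} showed that the CR method can diverge on Schwarz lantern meshes, so $R$ should not be expected to be replaceable by $h$ in general. Our counterexample uses a self-similar strip of such a mesh. Weights given by the distance to $\Gamma$ are used for boundary fluxes in \cite{HMW,PW,PV}. The closest result to Theorem \ref{stab} is the weighted stability of the conforming discrete harmonic extension in \cite{PV}. Theorem \ref{wcons} uses a local energy argument in the spirit of \cite{NS}, and the splitting of the control error follows \cite[Theorem 3.2]{AMPR}. The penalty is a vanishing, localized form of the energy regularization of \cite{OPS}.

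Section \ref{sec:cont} collects the properties of the continuous problem. Section \ref{sec:disc} introduces the meshes and the discrete problem. Section \ref{sec:aux} proves stability and consistency of the discrete control to state operator, and Section \ref{sec:main} proves the error estimates. Section \ref{sec:counter} contains the counterexample.

\section{Continuous Problem}\label{sec:cont}

We write $\|\cdot\|_D$ for the norm of $L_2(D)$ and omit the index if $D=\O$. The constant hidden in $\lesssim$ depends only on $\O$, on $\alpha$ and, where Definition \ref{adm} is used, on its parameters $K$ and $\gamma$. Let $\ell_j$ be the affine function that vanishes on $\Gamma_j$, is positive in $\O$ and has $|\nabla\ell_j|=1$. For $t>0$ set
\[
\sigma:=\dist(\cdot,\Gamma)=\min_j\ell_j,\qquad \O_t:=\{x\in\O:\sigma(x)<t\},\qquad \chi_t:=\min\{1,(2\sigma/t-1)_+\}.
\]
Thus $\chi_t=0$ in $\O_{t/2}$, $\chi_t=1$ outside $\O_t$, and $|\nabla\chi_t|\le2/t$.

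By convexity, $\Delta:X\to L_2(\O)$ is an isomorphism \cite[Theorem 3.2.1.2]{Gri}. Hence $S:L_2(\Gamma)\to L_2(\O)$ is bounded. The function $Su$ is harmonic, and for $G\in H^1(\O)$ the function $SG:=S(G|_\Gamma)$ is the usual harmonic extension in $H^1(\O)$. We use the standard inequalities
\begin{equation}\label{cacc}
\|\chi\nabla z\|\le2\|z\nabla\chi\|,\qquad \|v\|_{L_1(\O_t)}\lesssim t\|v\|_{W^{1,1}(\O)},
\end{equation}
the first for harmonic $z$ and Lipschitz $\chi$ with compact support in $\O$. We also use the solvability of the regularity problem in Lipschitz domains \cite{JK,Ver}: for $v\in H^1(\Gamma)$, the nontangential maximal function of $\nabla Sv$ is bounded in $L_2(\Gamma)$ by $C\|v\|_{H^1(\Gamma)}$. After subtracting the mean of $v$, this implies
\begin{equation}\label{regprob}
\|\nabla Sv\|_{\O_t}\lesssim t^{1/2}\|\nabla_\Gamma v\|_\Gamma .
\end{equation}

\begin{lemma}\label{harm}
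For $u\in L_2(\Gamma)$, $z=Su$ and $t>0$,
\[
\|z\|_{\O_t}+t\|\nabla z\|_{\O\setminus\O_t}+t\|\sigma D^2z\|_{\O\setminus\O_t}\lesssim t^{1/2}\|u\|_\Gamma .
\]
\end{lemma}
\begin{proof}
Let $g\in L_2(\O)$ vanish outside $\O_t$, and let $q\in X$ solve $\Delta q=g$. Hardy's inequality gives $\|\nabla q\|^2\le\|g\|\|q\|_{\O_t}\lesssim t\|g\|\|\nabla q\|$. The multiplicative trace inequality then yields
\[
\|\partial_nq\|_\Gamma^2\lesssim\|\nabla q\|\,\|q\|_{H^2(\O)}\lesssim t\|g\|^2 .
\]
By \eqref{uw} this bounds the first term. The second follows from \eqref{cacc} with $\chi=\chi_t$. For the third, apply \eqref{cacc} to $\partial_iz$ with $\chi=(\sigma-t/2)_+$. This gives $\|\sigma D^2z\|_{\O\setminus\O_t}\lesssim\|\nabla z\|_{\O\setminus\O_{t/2}}$.
\end{proof}

\begin{lemma}\label{smooth}
For $G\in H^1(\O)$ and $0<t\le2$ there is a Lipschitz function $G_t$ with
\begin{equation}\label{sm1}
\|G-G_t\|_\Gamma+t\|\nabla_\Gamma G_t\|_\Gamma\lesssim t^{1/2}\|\nabla G\|_{\O_t}.
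\end{equation}
Moreover, $\|\nabla SG\|_{\O_t}\lesssim\|\nabla G\|_{\O_t}$.
\end{lemma}
\begin{proof}
Uniform refinement of a fixed triangulation of $\O$ gives an auxiliary shape-regular mesh with element diameters between $c(\O)t$ and $t/4$. Let $G_t$ be the Scott--Zhang interpolant of $G$ on this mesh. Its local stability and approximation properties \cite{SZ} give
\[
t^{-1}\|G-G_t\|_{\O_{t/2}}+\|\nabla G_t\|_{\O_{t/2}}\lesssim\|\nabla G\|_{\O_t}.
\]
Scaled trace inequalities on the boundary elements imply \eqref{sm1}. Dirichlet's principle, with the competitor $(1-\chi_{t/2})(G-G_t)$, gives $\|\nabla S(G-G_t)\|\lesssim\|\nabla G\|_{\O_t}$. Finally, $\|\nabla SG_t\|_{\O_t}\lesssim\|\nabla G\|_{\O_t}$ by \eqref{regprob} and \eqref{sm1}.
\end{proof}

\subsection{Optimality System}
The functional $u\mapsto J(Su,u)$ is continuous and strongly convex, so it has a unique minimizer $\bar u\in U_{ad}$. Put $\bar y:=S\bar u$, and define $p\in X$ by $-\Delta p=\bar y-y_d$. By \eqref{uw}, the first order condition is
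\begin{equation}\label{vi}
\langle\alpha\bar u-\partial_np,u-\bar u\rangle\ge0\quad\forall\,u\in U_{ad},
\qquad\text{that is,}\qquad \bar u=P_{[u_a,u_b]}(\partial_np/\alpha).
\end{equation}
Here $P_{[a,b]}$ is the pointwise projection onto $[a,b]$. Comparison with $u=0$ shows that
\begin{equation}\label{apriori}
\|\bar u\|_\Gamma+\|\bar y\|+\|p\|_{H^2(\O)}\lesssim\|y_d\|.
\end{equation}

\subsection{Regularity of the Optimal Control}
It is known for $d=2,3$ that $\bar u\in H^{1/2}(\Gamma)$; see \cite{PV} and the references there. We need a localized version.

\begin{lemma}\label{reg}
The control $\bar u$ is the trace of a function $G\in H^1(\O)$ with $|\nabla G|\lesssim|D^2p|+|\nabla p|$. Hence $\bar y\in H^1(\O)$, and
\[
\|\nabla\bar y\|_{\O_t}\lesssim\|D^2p\|_{\O_t}+t^{1/2}\|y_d\|,\qquad0<t\le2 .
\]
\end{lemma}
\begin{proof}
On $\Gamma_j$ we have $\nabla p=(\partial_np)n_j$, where $n_j$ is the outer normal. Choose a finite smooth partition of unity $\{\theta_k\}$ on $\bar\O$ such that no support meets two parallel faces. For fixed $k$, the lines $\R n_j$ of the faces that meet $\operatorname{supp}\theta_k$ are distinct. So $\xi n_j\mapsto\xi$ is Lipschitz on their union. Extend it to a Lipschitz function $\Psi_k:\R^d\to\R$ with $\Psi_k(0)=0$. By \eqref{vi},
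\[
G:=P_{[u_a,u_b]}\Big(\alpha^{-1}\sum_k\theta_k\Psi_k(\nabla p)\Big)
\]
has the stated properties. The estimate follows from Lemma \ref{smooth}, from \eqref{cacc} with $v=|\nabla p|^2$, and from \eqref{apriori}.
\end{proof}

\section{Discretization}\label{sec:disc}

\subsection{Preliminaries}
Let $\cT_h$ be any conforming triangulation of $\O$ into closed simplices. We use the following notation.
\begin{itemize}
\item A simplex $T$ has diameter $h_T$, centroid $x_T$ and vertices $a_0,\dots,a_d$. We put $\sigma_T:=\sigma(x_T)$ and $h:=\max_Th_T$.
\item The facet $F_i$ of $T$ opposite to $a_i$ has centroid $m_i$ and outer normal $n_i$. We put $r_i:=m_i-x_T$.
\item $\phi_0,\dots,\phi_d$ are the affine functions on $T$ with $\phi_i(m_k)=\delta_{ik}$. They satisfy $|T|\nabla\phi_i=|F_i|n_i$.
\item For linearly independent edge vectors $t_1,\dots,t_d$ of $T$, let $t_1^*,\dots,t_d^*$ be the dual basis. Minimizing over all such choices, we set
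\[
R_T:=\frac{h_T}{2d}\min\sum_{l=1}^d|t_l||t_l^*|\ \ge\ \frac{h_T}2,\qquad R:=\max_TR_T .
\]
\item For a boundary facet $F$, let $\rho_F$ be its inradius and $H_F$ the height of the adjacent simplex over $F$. We set $h_\Gamma:=\min_{F\subset\Gamma}\max\{\rho_F,H_F\}$.
\end{itemize}
For a triangle with largest angle $\theta$, the number $R_T=h_T/(2\sin\theta)$ is the circumradius. On shape-regular meshes, $R_T\le Ch_T$ in every dimension.

The CR space $V_h$ consists of the piecewise affine functions that are continuous at the facet centroids. Its subspace $V_h^0$ consists of those that vanish at the centroids of the boundary facets. With the elementwise gradient $\nabla_h$, we set $a_{pw}(v,w):=(\nabla_hv,\nabla_hw)$. Let $U_h$ be the space of functions on $\Gamma$ that are constant on each boundary facet, and let $P_0$ be the $L_2(\Gamma)$ projection onto $U_h$.

The interpolant $I_{CR}:V_h+H^1(\O)\to V_h$ preserves facet means. On every simplex,
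\begin{equation}\label{icr}
\nabla I_{CR}v=\frac1{|T|}\int_T\nabla v,\qquad\|v-I_{CR}v\|_T\lesssim h_T\|\nabla v\|_T .
\end{equation}
The constant does not depend on the shape of $T$. Indeed, the bound follows from the Poincar\'e inequality on convex sets and the identity $|F_i|^{-1}\int_{F_i}v=|T|^{-1}\int_T\big(v+d^{-1}(x-a_i)\cdot\nabla v\big)$.

Put $c_{ik}:=-\nabla\phi_i\cdot\nabla\phi_k$. Since $\sum_i\phi_i=1$, affine functions on $T$ satisfy
\begin{equation}\label{graph}
\nabla v\cdot\nabla w=\sum_{i<k}c_{ik}\big(v(m_i)-v(m_k)\big)\big(w(m_i)-w(m_k)\big).
\end{equation}
The next definition is needed only for the scheme without penalty.

\begin{defi}\label{adm}
Fix $K\ge1$ and $0<\gamma\le1$. The mesh is \emph{admissible} if each $T\in\cT_h$ satisfies at least one of the following conditions:
\begin{itemize}
\item[(a)] $R_T\le\frac18\sigma_T+Kh_\Gamma$;
\item[(b)] $R_T\le K\sigma_T$, and $\sum_{k\ne i}c_{ik}\big(g\cdot(m_i-m_k)\big)^2\le(2-\gamma)|g|^2$ for all $i$ and all $g\in\R^d$.
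\end{itemize}
\end{defi}

\begin{remark}
Condition (a) holds for all elements if $R\le Kh_\Gamma$. This covers quasi-uniform shape-regular meshes. It also covers planar maximum angle meshes whose triangles with a boundary edge have diameter comparable to $h$, however thin the triangles are.

By \eqref{graph}, the second inequality in (b) holds with $\gamma=1$ if $T$ has no obtuse dihedral angle. For a triangle with angles $\theta_i$ at $a_i$, one has $c_{ik}|m_i-m_k|^2=1-\cot\theta_i\cot\theta_k$. The inequality then means that $\cot\theta_i\cot\theta_k\le2-\gamma$ for $i\neq k$. So every planar mesh with angles at least $36^\circ$ is admissible, whatever its grading. Such a mesh may contain angles of $108^\circ$.
\end{remark}

\subsection{Discrete Control Problem}
For $u\in U_h$, define $S_hu\in V_h$ by
\begin{equation}\label{Sh}
P_0S_hu=u,\qquad a_{pw}(S_hu,v)=0\quad\forall\,v\in V_h^0 .
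\end{equation}
Thus $S_hu$ minimizes $\|\nabla_hv\|$ among all $v\in V_h$ with $P_0v=u$. Testing with the basis function of an interior facet shows that $\nabla_hS_hu$ has continuous normal components. It is therefore a divergence free field in $H(\ddiv;\O)$. By \eqref{icr},
\begin{equation}\label{orth}
(\nabla_hS_hu,\nabla_hv)=a_{pw}(S_hu,I_{CR}v)=0\qquad\text{if }v\in V_h+H^1(\O)\text{ and }P_0v=0 .
\end{equation}

Let $\cT_h^\Gamma$ be the set of simplices that meet $\O_R$. For $\beta\in\{0,1\}$ put
\[
s_h(v,w):=\beta R\sum_{T\in\cT_h^\Gamma}\int_T\nabla v\cdot\nabla w,\qquad\tn{u}^2:=\|u\|_\Gamma^2+s_h(S_hu,S_hu).
\]
With $U_{h,ad}:=U_h\cap U_{ad}$, the discrete problem is
\begin{equation}\label{dcp}
\min_{u\in U_{h,ad}}\ J(S_hu,u)+\tfrac12s_h(S_hu,S_hu).
\end{equation}
For $\beta=0$ and $d=2$ this is the discrete minimization problem of \cite{CS}. By strong convexity, \eqref{dcp} has a unique solution $\bar u_h$. With $\bar y_h:=S_h\bar u_h$, it is characterized by
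\begin{equation}\label{dvi}
\big(\bar y_h-y_d,S_h(u-\bar u_h)\big)+s_h\big(\bar y_h,S_h(u-\bar u_h)\big)+\alpha\langle\bar u_h,u-\bar u_h\rangle\ge0\qquad\forall\,u\in U_{h,ad}.
\end{equation}
Our error estimates hold under the following hypothesis.
\begin{equation}\tag{H}\label{H}
\text{Either $\beta=1$ and $\cT_h$ is arbitrary, or $\beta=0$ and $\cT_h$ is admissible.}
\end{equation}

\section{Auxiliary Results}\label{sec:aux}

The first four lemmas hold on every mesh.

\begin{lemma}\label{tensor}
For $b,c\in\R^d$, the function $v:=\sum_i(b\cdot r_i)(c\cdot r_i)\phi_i$ on $T$ satisfies $|\nabla v|\le4R_T|b||c|$.
\end{lemma}
\begin{proof}
We have $|r_i|\le h_T/(d+1)$. For an edge vector $t=a_i-a_k$ we have $r_k-r_i=t/d$. Hence
\[
|\nabla v\cdot t|=d\,|v(m_k)-v(m_i)|\le\frac{2h_T}{d+1}|b||c||t| .
\]
Insert this in $\nabla v=\sum_l(\nabla v\cdot t_l)t_l^*$.
\end{proof}

For a piecewise $H^1$ field $\tau\in H(\ddiv;\O)$ and $v\in V_h+H^1(\O)$, define
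\[
\cN(\tau,v):=(\ddiv\tau,v)+(\tau,\nabla_hv)-\langle\tau\cdot n,P_0v\rangle .
\]
Note that $\cN(\tau,v)=0$ if $v\in H^1_0(\O)$.

\begin{lemma}\label{cons}
We have $|\cN(\tau,v)|\lesssim\sum_TR_T\|\nabla\tau\|_T\|\nabla v\|_T$.
\end{lemma}
\begin{proof}
The facet means of $v$ and the normal components of $\tau$ are single valued. Hence $\cN(\tau,v)=\sum_T\cN_T$, where
\[
\cN_T:=\int_T\ddiv(v\tau)-|T|\sum_iI_{CR}v(m_i)\,I_{CR}\tau(m_i)\cdot\nabla\phi_i
\]
and $I_{CR}\tau$ is taken componentwise on $T$. By the divergence theorem, $\cN_T$ does not change when constants are added to $v$ or to $\tau$. So we may assume that both interpolants vanish at $x_T$.

Then \eqref{icr} gives $\|v\|_T\lesssim h_T\|\nabla v\|_T$ and $\|\tau\|_T\lesssim h_T\|\nabla\tau\|_T$, which bounds the integral. Moreover $I_{CR}v(m_i)=g\cdot r_i$ and $I_{CR}\tau(m_i)=Ar_i$, where $g$ and $A$ are the means of $\nabla v$ and $\nabla\tau$ over $T$. Apply Lemma \ref{tensor} to $g$ and each row of $A$. The second term is then bounded by
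\[
CR_T|T||g||A|\le CR_T\|\nabla v\|_T\|\nabla\tau\|_T.\qedhere
\]
\end{proof}

\begin{lemma}\label{dual}
\textup{(i)} For $u\in U_h$, $w=S_hu$ and $q\in X$,
\[
(\Delta q,w-Su)=\cN(\nabla q,w),\qquad\|w-Su\|^2\lesssim\sum_TR_T^2\|\nabla w\|_T^2 .
\]
\textup{(ii)} If $z\in H^1(\O)$ is harmonic and $\xi:=z-S_hP_0z$, then $R^{-1}\|\xi\|+\|\nabla_h\xi\|\lesssim\|\nabla z\|_{\O_R}$.
\end{lemma}
\begin{proof}
(i) The identity follows from \eqref{uw} and \eqref{orth}. For the estimate, choose $\Delta q=w-Su$ and apply Lemma \ref{cons}.

(ii) We have $P_0\xi=0$, and $(\nabla q,\nabla_h\xi)=0$ for $q\in X$. Thus $(\Delta q,\xi)=\cN(\nabla q,\xi)$, and Lemma \ref{cons} gives $\|\xi\|\lesssim R\|\nabla_h\xi\|$. By \eqref{orth},
\[
\|\nabla_h\xi\|^2=(\nabla z,\nabla_h\xi)=\big((1-\chi_R)\nabla z,\nabla_h\xi\big)+\cN(\chi_R\nabla z,\xi)-(\nabla\chi_R\cdot\nabla z,\xi).
\]
Applying \eqref{cacc} to $\partial_iz$ gives $\|\nabla(\chi_R\nabla z)\|\lesssim R^{-1}\|\nabla z\|_{\O_R}$. So each of the three terms is bounded by $C\|\nabla z\|_{\O_R}\|\nabla_h\xi\|$.
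\end{proof}

\begin{lemma}\label{lift}
For $u\in U_h$ we have $h_\Gamma\|\nabla_hS_hu\|^2\lesssim\|u\|_\Gamma^2$.
\end{lemma}
\begin{proof}
For each boundary facet $F\subset\Gamma_j$ we construct a function $b_F\in V_h+H^1(\O)$ such that $P_0b_F$ is the indicator function of $F$.

If $H_F\ge\rho_F$, let $b_F$ be the CR basis function of $F$. Then $\|\nabla_hb_F\|^2=d|F|/H_F$.

Suppose that $H_F<\rho_F$. There is $c_0=c_0(\O)>0$ such that $x'+t\nabla\ell_j\in\O$ whenever $x'\in\Gamma_j$ and $0<t\le c_0\dist(x',\partial\Gamma_j)$. Put
\[
b_F(x'+t\nabla\ell_j):=\frac d{\rho_F}\Big(\dist(x',\partial F)-\frac t{c_0}\Big)_+\qquad(x'\in F,\ t\ge0),
\]
and $b_F:=0$ elsewhere. The mean of $\dist(\cdot,\partial F)$ over the simplex $F$ is $\rho_F/d$, so $P_0b_F$ is as required. Also $\|\nabla b_F\|^2\lesssim|F|/\rho_F$.

At almost every point, at most $d+1+m$ of these functions are nonzero. Hence $v:=\sum_Fu|_F\,b_F$ satisfies $\|\nabla_hv\|^2\lesssim h_\Gamma^{-1}\|u\|_\Gamma^2$. Finally, $\|\nabla_hS_hu\|\le\|\nabla_hI_{CR}v\|\le\|\nabla_hv\|$.
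\end{proof}

The following stability estimate is the only place where \eqref{H} is used directly.

\begin{theorem}\label{stab}
Assume \eqref{H}. For $u\in U_h$ and $w=S_hu$,
\[
\sum_T\min\{R,R_T+\sigma_T\}\,\|\nabla w\|_T^2\lesssim\tn{u}^2 .
\]
\end{theorem}
\begin{proof}
\emph{The case $\beta=1$.} Put $g:=\nabla_hw$ and $E^2:=\sum_{T\in\cT_h^\Gamma}\|g\|_T^2$. Since $g$ is divergence free,
\[
(\chi_Rg,g)=\cN(\chi_Rg,w)-(\nabla\chi_R\cdot g,w).
\]
On each simplex $\nabla(\chi_Rg)=g\otimes\nabla\chi_R$, and this vanishes unless $T\in\cT_h^\Gamma$. So Lemma \ref{cons} gives $|\cN(\chi_Rg,w)|\lesssim E^2$. By Lemmas \ref{harm} and \ref{dual}(i),
\[
\|w\|_{\O_R}\le\|Su\|_{\O_R}+\|w-Su\|\lesssim R^{1/2}\|u\|_\Gamma+R\|g\| .
\]
Therefore
\[
\|g\|^2\le E^2+(\chi_Rg,g)\lesssim E^2+E\big(R^{-1/2}\|u\|_\Gamma+\|g\|\big).
\]
Young's inequality yields $R\|g\|^2\lesssim RE^2+\|u\|_\Gamma^2=\tn u^2$, which implies the claim.

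\emph{The case $\beta=0$.} By linearity and the triangle inequality, we may assume that $u$ vanishes outside one face $\Gamma_j$. Write $\ell:=\ell_j$. For $v_1,v_2\in V_h$, let $\Pi(v_1v_2)\in V_h$ take the values of $v_1v_2$ at the facet centroids. On $T$ put $g:=\nabla w$ and
\[
B_T:=\nabla\Pi(\ell w)\cdot\nabla w-\tfrac12\nabla\ell\cdot\nabla\Pi(w^2).
\]
At every boundary centroid either $\ell$ or $w$ vanishes. Hence $\Pi(\ell w)\in V_h^0$ and $a_{pw}(\Pi(\ell w),w)=0$. Lemma \ref{cons} with the constant field $\nabla\ell$ gives $a_{pw}(\ell,\Pi(w^2))=\langle\partial_n\ell,u^2\rangle=-\|u\|_\Gamma^2$. We obtain the exact identity
\begin{equation}\label{LP}
\sum_T|T|B_T=\tfrac12\|u\|_\Gamma^2 .
\end{equation}
It is a discrete form of Green's formula $\int_\O\ell|\nabla Su|^2=\frac12\|u\|_\Gamma^2$.

We now bound $B_T$ from below. By \eqref{graph},
\begin{equation}\label{BT}
B_T=\sum_{i<k}c_{ik}\,\frac{\ell(m_i)+\ell(m_k)}2\,\big(g\cdot(m_i-m_k)\big)^2 .
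\end{equation}
This expression is linear in $\ell$, depends on $w$ only through $g$, and equals $|g|^2$ if $\ell$ is replaced by $1$. With $\tilde\ell:=\ell-\ell(x_T)$ and $\tilde w:=w-w(x_T)$, we therefore have
\[
B_T=\ell(x_T)|g|^2+\nabla\Pi(\tilde\ell\tilde w)\cdot g-\tfrac12\nabla\ell\cdot\nabla\Pi(\tilde w^2)\ge(\sigma_T-6R_T)|g|^2
\]
by Lemma \ref{tensor}. If $T$ satisfies (a), it follows that $B_T\ge(\frac14\sigma_T-6Kh_\Gamma)|g|^2$.

If $T$ satisfies (b), insert $\ell(m_i)=d^{-1}\sum_{k\ne i}\ell(a_k)$ in \eqref{BT}. Since $\ell(a_i)\ge0$, this gives
\[
B_T=\frac1{2d}\sum_i\ell(a_i)\Big(2|g|^2-\sum_{k\ne i}c_{ik}\big(g\cdot(m_i-m_k)\big)^2\Big)\ge\frac\gamma2\sigma_T|g|^2 .
\]
Together with \eqref{LP}, the two bounds imply
\[
\frac\gamma4\sum_T\sigma_T\|\nabla w\|_T^2\le\frac12\|u\|_\Gamma^2+6Kh_\Gamma\|\nabla_hw\|^2 .
\]
By Lemma \ref{lift}, $\sum_T(\sigma_T+h_\Gamma)\|\nabla w\|_T^2\lesssim\|u\|_\Gamma^2$. This proves the claim, because $R_T\le K(\sigma_T+h_\Gamma)$ under either condition.
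\end{proof}

The next theorem shows that the consistency error is governed by the behaviour of the test function near $\Gamma$. Put $\kappa:=R/(R+\sigma)$.

\begin{theorem}\label{wcons}
Assume \eqref{H}. For $u\in U_h$ and $q\in X$,
\[
|(\Delta q,S_hu-Su)|\lesssim R^{1/2}\|\kappa D^2q\|\,\tn u .
\]
\end{theorem}
\begin{proof}
Normalize $\tn u=1$, and put $w:=S_hu$, $z:=Su$ and $v:=w-\chi_Rz$. Since $\chi_Rz\in H^1_0(\O)$, Lemma \ref{dual}(i) gives
\begin{equation}\label{w0}
(\Delta q,w-z)=\cN(\nabla q,v).
\end{equation}
Let $\cT'$ be the set of simplices that meet $\{\sigma\ge3R\}$. As $h_T\le2R$, they lie in $\{\sigma\ge R\}$, where $v=w-z$. Lemma \ref{harm} gives $\|\nabla(\chi_Rz)\|^2\lesssim R^{-1}$. Combining Theorem \ref{stab} with Lemmas \ref{harm} and \ref{dual}(i), we get
\begin{equation}\label{w1}
\|w-z\|^2+\sum_TR_T^2\|\nabla v\|_T^2\lesssim R,\qquad
\sum_{T\in\cT'}\big(\|\nabla v\|_T^2+\|\sigma D^2z\|_T^2\big)\lesssim R^{-1}.
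\end{equation}

Next we show that $\nabla_hv$ decays away from $\Gamma$. Let $\eta:=(\sigma-3R)_+$, $\eta_T:=\max_T\eta$ and $Z:=\|\eta\nabla_hv\|$. On $T$ we have $\eta_T\le\eta+2R$. So \eqref{w1} gives
\begin{equation}\label{w2}
\sum_{T\in\cT'}(\eta_T+4R)^2\|\nabla v\|_T^2\lesssim Z^2+R .
\end{equation}
The field $\tau:=\eta^2\nabla_hv$ is piecewise $H^1$ and vanishes outside the simplices of $\cT'$. It belongs to $H(\ddiv;\O)$, with $\ddiv\tau=2\eta\nabla\eta\cdot\nabla_hv$. On $T\in\cT'$ it satisfies $|\nabla\tau|\le\eta_T(2|\nabla v|+\sigma|D^2z|)$. By Lemma \ref{cons}, \eqref{w1} and \eqref{w2},
\begin{align*}
Z^2&=\cN(\tau,v)-2(\eta\nabla\eta\cdot\nabla_hv,w-z)\\
&\lesssim R\sum_{T\in\cT'}\big(\|\nabla v\|_T+\|\sigma D^2z\|_T\big)\,\eta_T\|\nabla v\|_T+R^{1/2}Z
\lesssim R^{1/2}Z+R .
\end{align*}
Hence $Z^2\lesssim R$.

If $T\notin\cT'$, then $\kappa\ge1/4$ on $T$. If $T\in\cT'$, then $R_T\le R\le(\eta_T+4R)\kappa$ on $T$. Lemma \ref{cons} therefore gives
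\[
|\cN(\nabla q,v)|\lesssim\|\kappa D^2q\|\Big(\sum_{T\notin\cT'}R_T^2\|\nabla v\|_T^2+\sum_{T\in\cT'}(\eta_T+4R)^2\|\nabla v\|_T^2\Big)^{1/2}\lesssim R^{1/2}\|\kappa D^2q\| .
\]
In view of \eqref{w0}, this completes the proof.
\end{proof}

\section{Error Estimate for the Optimal Control}\label{sec:main}

\begin{theorem}\label{main}
Let $\O\subset\R^d$, $d\ge2$, be a bounded convex polytope, let $y_d\in L_2(\O)$, and assume \eqref{H}. Then the solutions of \eqref{cost}--\eqref{state} and of \eqref{dcp} satisfy
\[
\|\bar u-\bar u_h\|_{\Gamma}+\|\bar y-\bar y_h\|\le C\big(R^{1/2}\|\kappa D^2p\|+R\|y_d\|\big),\qquad\kappa=\frac R{R+\dist(\cdot,\Gamma)} .
\]
For $\beta=1$, the constant $C$ depends only on $\O$ and $\alpha$. For $\beta=0$, it also depends on $K$ and $\gamma$.
\end{theorem}
\begin{proof}
Put $\cE:=R^{1/2}\|\kappa D^2p\|+R\|y_d\|$. Comparison with $u=0$ in \eqref{dcp} gives $\|\bar u_h\|_\Gamma+\|\bar y_h\|\lesssim\|y_d\|$. With \eqref{apriori}, this settles the case $R>1/2$. Let $R\le1/2$, and set
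\[
z_h:=S_hP_0\bar u,\qquad e:=P_0\bar u-\bar u_h,\qquad w:=S_he=z_h-\bar y_h,\qquad\mu:=\alpha\bar u-\partial_np .
\]

We first estimate the approximation errors. Apply \eqref{sm1} with $t=R$ to the components $G$ of $\nabla p$. The Poincar\'e inequality on the convex facets gives $\|G_R-P_0G_R\|_\Gamma\lesssim R\|\nabla_\Gamma G_R\|_\Gamma$. As the normal is constant on each facet,
\[
\|\partial_np-P_0\partial_np\|_\Gamma\lesssim R^{1/2}\|D^2p\|_{\O_R}\lesssim\cE .
\]
By \eqref{vi}, both $\alpha\bar u$ and $\mu$ have the form $\Phi(\partial_np)$ with a $1$-Lipschitz function $\Phi$. Comparing with $\Phi(P_0\partial_np)\in U_h$, we find
\begin{equation}\label{m1}
\|\bar u-P_0\bar u\|_\Gamma+\|\mu-P_0\mu\|_\Gamma\lesssim\cE .
\end{equation}
On the simplices of $\cT_h^\Gamma$ we have $\sigma<3R$. So Lemma \ref{dual}(ii) with $z=\bar y$ and Lemma \ref{reg} give
\begin{equation}\label{m2}
\|\bar y-z_h\|+s_h(z_h,z_h)^{1/2}\lesssim R^{1/2}\|\nabla\bar y\|_{\O_{3R}}\lesssim\cE .
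\end{equation}

Now take $u=P_0\bar u\in U_{h,ad}$ in \eqref{dvi}. Using $\bar y-y_d=-\Delta p$ and $\langle\partial_np,e\rangle=(\Delta p,Se)$, we obtain
\begin{align}
\alpha\|e\|_\Gamma^2+\|w\|^2+s_h(w,w)&\le(z_h-y_d,w)+s_h(z_h,w)+\alpha\langle\bar u,e\rangle\notag\\
&=(z_h-\bar y,w)+s_h(z_h,w)-(\Delta p,S_he-Se)+\langle\mu,e\rangle .\label{m3}
\end{align}
By \eqref{m2} and Theorem \ref{wcons}, the first three terms in \eqref{m3} are bounded by $C\cE(\|w\|+\tn e)$. For the last term, \eqref{vi} with $u=\bar u_h$ and \eqref{m1} give
\[
\langle\mu,e\rangle\le\langle\mu,P_0\bar u-\bar u\rangle=\langle\mu-P_0\mu,P_0\bar u-\bar u\rangle\lesssim\cE^2 .
\]
Young's inequality yields $\tn e+\|w\|\lesssim\cE$. The theorem follows from \eqref{m1}, \eqref{m2} and the triangle inequality.
\end{proof}

\begin{corollary}\label{rates}
Under the hypotheses of Theorem \ref{main}, let $R\le1/2$ and $\mathrm{err}:=\|\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|$.
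\begin{itemize}
\item[\textup{(i)}] In every dimension, $\mathrm{err}\lesssim R^{1/2}\|y_d\|$. For fixed $y_d$, $\mathrm{err}=o(R^{1/2})$ as $R\to0$.
\item[\textup{(ii)}] Let $d=2$, let $\pi/\lambda$ be the largest angle of $\O$, and let $y_d$ be H\"older continuous on $\bar\O$. Then
\[
\mathrm{err}\le C\begin{cases}R^{\lambda-1/2},&1<\lambda<3/2,\\ R\,|\log R|^{1/2},&\lambda=3/2,\\ R,&\lambda>3/2.\end{cases}
\]
\item[\textup{(iii)}] Let $d=3$, let $\pi/\lambda$ be the largest dihedral angle of $\O$, and let $y_d\in H^1(\O)$. If $\lambda>3/2$, then $\mathrm{err}\le CR$. Otherwise $\mathrm{err}\le C_sR^s$ for every $s<\lambda-1/2$.
\end{itemize}
In \textup{(ii)} and \textup{(iii)}, the constants also depend on the data.
\end{corollary}
\begin{proof}
Part (i) follows from $\kappa\le1$, \eqref{apriori} and dominated convergence. For the other parts we use the dyadic bound
\begin{equation}\label{dyadic}
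\|\kappa D^2p\|^2\lesssim\sum_{k\ge0}4^{-k}\|D^2p\|^2_{\O_{2^kR}} .
\end{equation}
Write $f:=\bar y-y_d$.

(ii) Since $\bar y\in H^1(\O)$, we have $f\in L_q(\O)$ for all $q<\infty$. On a convex polygon this implies $p\in W^{2,q}(\O)$ for some $q>2$ \cite[Theorem 4.4.3.7]{Gri}. By Lemma \ref{reg}, $\bar u$ is H\"older continuous. Hence so is its harmonic extension $\bar y$ \cite[Theorem 8.29]{GT}, and so is $f$.

Put $\nu:=\min\{\lambda,7/4\}$ and $\omega:=\pi/\nu\in(\pi/2,\pi)$. In suitable polar coordinates at any corner, $\O$ lies in the sector $0<\theta<\omega$. The function
\[
b:=Ar^\nu\sin\nu\theta+\frac{r^2\sin\theta\,\sin(\omega-\theta)}{2\cos\omega}
\]
satisfies $-\Delta b=1$, and it is nonnegative on $\O$ if $A$ is large. The maximum principle gives $|p|\le\|f\|_{L_\infty(\O)}b\le Cr^\nu$. Scaled interior and flat boundary Schauder estimates \cite[Chapter 4]{GT} now give $|D^2p|\le Cr^{\nu-2}$, where $r$ is the distance to the nearest corner. Consequently, for $t<\operatorname{diam}\O$,
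\[
\|D^2p\|_{\O_t}^2\le C\Big(t^{2\nu-2}+t\int_t^{\operatorname{diam}\O}r^{2\nu-4}\,dr\Big).
\]
In the three cases, $\|D^2p\|_{\O_t}^2$ is thus bounded for all $t>0$ by a multiple of $t^{2\lambda-2}$, $t\log(2+1/t)$ and $t$, respectively. Insert this in \eqref{dyadic}.

(iii) Here $f\in H^1(\O)$. By \cite[Theorem 7]{PV}, $\sigma^{-s'}D^2p\in L_2(\O)$ for $0<s'<\min\{\lambda-1,1/2\}$. Since $\kappa\le(R/\sigma)^{s'}$, this proves the claim for $\lambda\le3/2$.

Let $\lambda>3/2$, and let $r$ be the distance to the edges of $\O$. It is shown in \cite[proof of Corollary 8]{PV} that $r^{-s'}D^2p$ and $r^{1-s'}D^3p$ belong to $L_2(\O)$ for some $s'>1/2$. Hence $|D^2p|^2\in W^{1,1}(\O)$. By \eqref{cacc}, $\|D^2p\|_{\O_t}^2\le Ct$, and \eqref{dyadic} completes the proof.
\end{proof}

\begin{remark}[Sharpness]
Let $d=2$, and let $R$ and the lengths of all boundary edges be comparable to $h$. Then no piecewise constant control can improve the uniform bound in (i) or the rates in (ii). Indeed, any $p\in X$ with $\partial_np/\alpha\in U_{ad}$ is the adjoint state for $y_d:=S(\partial_np/\alpha)+\Delta p$, with $\bar u=\partial_np/\alpha$.

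For (i), take an edge $F\subset\{x_2=0\}$ near the middle of a side, with midpoint $0$. Put $p=cx_2\Phi(x/|F|)$, where $c>0$ is small and $\Phi$ is a fixed smooth function supported in $|x|<1/2$, odd in $x_1$, with $\Phi(\cdot,0)\not\equiv0$. Then $\|y_d\|\le C$ and $P_0\bar u=0$, while $\|\bar u\|_\Gamma$ is comparable to $h^{1/2}$.

For (ii), take $p=c\,\chi(r)r^\lambda\sin\lambda\theta$ at the largest corner, with a smooth cutoff $\chi$. Then $y_d$ is H\"older continuous, and near the corner $\bar u$ is a nonzero multiple of $r^{\lambda-1}$. So $\|\bar u-P_0\bar u\|_\Gamma^2\ge c'h^2\int_h^{r_0}r^{2\lambda-4}\,dr$ for some $c',r_0>0$, which matches all three cases.
\end{remark}

\section{A Counterexample on Shape-Regular Meshes}\label{sec:counter}

\begin{theorem}\label{counter}
Let $\O=(0,1)^2$, $\beta=0$ and $s>1/4$. There are a sequence of triangulations with $h\to0$ and a uniform minimum angle, and a target $y_d\in L_2(\O)$, such that
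\[
\limsup_{h\to0}h^{-s}\|\bar u-\bar u_h\|_\Gamma=\infty .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a slowly growing mode on a self-similar mesh.}
For small $\vartheta>0$ and $k\in\mathbb Z$, put
\[
A_k:=4^{-k}(2,0),\qquad C_k:=4^{-k}(1,\vartheta),\qquad D_k:=4^{-k}(0,1).
\]
Layer $k$ consists of the triangles $A_kA_{k+1}C_k$, $A_{k+1}C_kC_{k+1}$, $C_kC_{k+1}D_k$, $C_{k+1}D_kD_{k+1}$ and their mirror images in the $x_2$ axis. The layers triangulate the closed upper half plane without the origin $O$.

For $\zeta\in\mathbb C\setminus\{0\}$ and $b\in\mathbb C^2$, let $\psi_{\zeta,b}$ be continuous, piecewise affine and odd in $x_1$, with values $b_1\zeta^k$ at $A_k$ and $b_2\zeta^k$ at $C_k$. Define a $2\times2$ matrix $M(\zeta)$ by
\[
\tilde b^{T}M(\zeta)b:=\int_{\text{layer }0}\nabla\psi_{\zeta,b}\cdot\nabla\psi_{1/\zeta,\tilde b}.
\]
Its entries are real linear combinations of $1$, $\zeta$ and $1/\zeta$, and $M(1/\zeta)=M(\zeta)^T$. So $\det M(\zeta)$ is a real polynomial of degree at most two in $t:=\zeta+1/\zeta$. For $|\zeta|=1$ the matrix is positive definite, because $\psi_{\zeta,b}(D_0)=0$. Hence the polynomial has no zero in $[-2,2]$.

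The triangles $A_0A_1C_0$ and $A_1C_0C_1$ have areas $3\vartheta/4$ and $3\vartheta/16$. On them, $\partial_2\psi_{\zeta,b}$ equals $\vartheta^{-1}(B(\zeta)b)_1$ and $2\vartheta^{-1}(B(\zeta)b)_2$ respectively, where
\[
B(\zeta):=\begin{pmatrix}-\frac{1+2\zeta}3&1\\[2pt]-\zeta&\frac{1+2\zeta}3\end{pmatrix},\qquad\det B(\zeta)=-\frac{(1-\zeta)(1-4\zeta)}9 .
\]
All other first derivatives on the right half of layer $0$ stay bounded as $\vartheta\to0$. Therefore $\vartheta M(\zeta)\to\frac32B(1/\zeta)^TB(\zeta)$, and
\[
\det(\vartheta M(\zeta))\to\tfrac1{36}(2-t)(17-4t).
\]
The limit changes sign at $t=2$. For small $\vartheta$, the polynomial thus has a real zero close to $2$, and this zero exceeds $2$. We can therefore fix $\vartheta$, a real $\zeta$ and a real vector $b\ne0$ with
\begin{equation}\label{zeta}
M(\zeta)b=0,\qquad1<\zeta<16^{s-1/4}.
\end{equation}
From now on, constants may depend on this choice. The function $\psi:=\psi_{\zeta,b}$ satisfies
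\begin{equation}\label{nodal}
\int\nabla\psi\cdot\nabla\varphi_P=0
\end{equation}
for the conforming hat function $\varphi_P$ of every vertex $P$, including those on the boundary. For the even part of $\varphi_P$ this holds by symmetry. For the odd part, rescaling each layer to layer $0$ turns the integral into a multiple of a component of $M(\zeta)b$.

\emph{Step 2: the conjugate CR function.}
Put $g:=(\partial_2\psi,-\partial_1\psi)$. Let $P$ be a vertex of a triangle $T$. The integral of $g$ between the midpoints of the two edges of $T$ at $P$, taken counterclockwise, equals $\int_T\nabla\psi\cdot\nabla\varphi_P$. By \eqref{nodal} at the interior vertices, there is thus a CR function $w^*$ with $\nabla_hw^*=g$. It is even in $x_1$. By \eqref{nodal} at the boundary vertices, it has the same value at all boundary midpoints, and we take this value to be zero. Then $w^*(x/4)=\zeta w^*(x)$. The field $g$ has continuous normal components, so $w^*$ is discretely harmonic.

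However, $w^*$ is not harmonic as a distribution in the open half plane. Otherwise it would be analytic, hence affine, and the scaling relation with $\zeta>1$ would force $w^*=0$. So there is a smooth function $\Phi$ with compact support in the open half plane such that $\int w^*\Delta\Phi=1$. Choose $L$ such that the support lies in the layers $-L,\dots,L$, and put $\Phi_k:=\Phi(4^k\,\cdot)$. Then
\begin{equation}\label{Phi}
\int w^*\Delta\Phi_k=\zeta^k,\qquad\Big|\int v\,\Delta\Phi_k\Big|\le c_1\|\nabla_hv\|_{\text{layers }k-L,\dots,k+L}
\end{equation}
for every CR function $v$ on these layers. The inequality holds because the space is finite dimensional and $\int\Delta\Phi_k=0$. By scaling, $c_1$ does not depend on $k$.

\emph{Step 3: the meshes.}
For $n\geq1$, triangulate the square $Q:=[-2,2]\times[0,4]$ as follows. With $E:=(2,4)$, take
\begin{itemize}
\item the layers $0,\dots,n-1$;
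\item the core triangles $A_nA_{n+1}C_n$, $A_{n+1}OC_n$, $OC_nD_n$ and their mirror images;
\item five outer triangles: $A_0C_0E$, $C_0D_0E$, their mirror images, and the triangle spanned by $D_0$ and the top side of $Q$.
\end{itemize}
Redefine $\psi$ on the core, keeping it odd and keeping its values at $A_n$, $C_n$ and $D_n$. Choose $\psi(A_{n+1})$ so that \eqref{nodal} holds at $C_n$. This is possible because both angles opposite to the edge $A_{n+1}C_n$ are acute, so that its stiffness coefficient is nonzero. At $D_n$, \eqref{nodal} holds by oddness. As in Step 2, $w^*$ extends from the layers $0,\dots,n-1$ to a discretely harmonic function $w^n$ on the union of these layers and the core. By scaling, $|w^n|\le C\zeta^n$ on the core.

Let $N:=16^n$, and divide $\O$ into $N^2$ equal squares. Give each square $Q_1,\dots,Q_N$ of the bottom row a scaled copy of the mesh of $Q$. Cut every other square along a diagonal. Only finitely many triangle shapes occur, so there is a uniform minimum angle. Both $h$ and $R$ are comparable to $N^{-1}$. The core edges and $h_\Gamma$ are comparable to $4^{-n}N^{-1}=N^{-3/2}$. By Lemmas \ref{dual}(i) and \ref{lift}, the norm of $S_h:U_h\to L_2(\O)$ satisfies
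\begin{equation}\label{Shb}
\|S_h\|\le\|S\|+CRh_\Gamma^{-1/2}\le C .
\end{equation}

\emph{Step 4: a lower bound for the adjoint $S_h^*$.}
Let $w_i\in V_h$ equal the copy of $w^n$ on the layers and the core of $Q_i$, and let it vanish at all other midpoints. Put $e_i:=P_0w_i$. This function is supported on the four boundary edges of the core, and $\|e_i\|_{L_1(\Gamma)}\le C\zeta^nN^{-3/2}$.

For $v\in V_h^0$, the number $a_{pw}(w_i,v)$ involves only the values of $v$ at the edge midpoints of the five outer triangles of $Q_i$. Its coefficients do not depend on $n$. These midpoints are joined to the boundary edge $A_0A_1$ by a fixed chain of triangles. Hence $|a_{pw}(w_i,v)|\le c_2\|\nabla_hv\|_{Q_i}$. For any $I\subset\{1,\dots,N\}$, the function $v_I:=\sum_{i\in I}(w_i-S_he_i)\in V_h^0$ therefore satisfies
\[
\|\nabla_hv_I\|^2=\sum_{i\in I}a_{pw}(w_i,v_I)\le c_2N^{1/2}\|\nabla_hv_I\| .
\]

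Fix $k>L$ with $\zeta^k\ge4c_1c_2$, and let $n>k+L$. Let $\Phi_{k,i}$ be the copy of $\Phi_k$ in $Q_i$, and put
\[
Y_n:=N^{-3/2}\sum_{i=1}^N\Delta\Phi_{k,i}.
\]
The norm $\|Y_n\|$ does not depend on $n$, and $S^*Y_n=0$ by \eqref{uw}. If $|I|\ge N/2$, then \eqref{Phi} gives
\[
N^{3/2}\sum_{i\in I}(Y_n,S_he_i)\ge|I|\zeta^k-c_1c_2N\ge\tfrac12|I|\zeta^k .
\]
It follows that $\langle S_h^*Y_n,e_i\rangle\ge\frac12N^{-3/2}$ for at least $N/2$ indices $i$. For each of them, $|S_h^*Y_n|\ge c\zeta^{-n}$ on one of the core edges in $Q_i$. Define
\[
\Lambda_n(y):=\big\|\min\{\delta,|S_h^*y|\}\big\|_\Gamma,\qquad\delta:=\alpha\min\{-u_a,u_b\}.
\]
We have shown that $\Lambda_n(Y_n)\ge c\zeta^{-n}N^{-1/4}$. By \eqref{zeta}, $N^s\Lambda_n(Y_n)\to\infty$.

\emph{Step 5: a single target.}
The functionals $N^s\Lambda_n$ are continuous, even and subadditive on the Hilbert space $\ker S^*$. If they were pointwise bounded, Baire's theorem would make them uniformly bounded on a ball, and hence on every bounded set. This contradicts Step 4. So there is $y_d\in\ker S^*$ with $\limsup_nN^s\Lambda_n(y_d)=\infty$.

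This target is orthogonal to the range of $S$, so $\bar u=0$. By \eqref{dvi},
\[
\alpha\bar u_h=P_{[\alpha u_a,\alpha u_b]}\big(S_h^*y_d-S_h^*S_h\bar u_h\big).
\]
The projection is $1$-Lipschitz, so \eqref{Shb} gives
\[
\Lambda_n(y_d)\le\|P_{[\alpha u_a,\alpha u_b]}(S_h^*y_d)\|_\Gamma\le(\alpha+\|S_h\|^2)\|\bar u_h\|_\Gamma\le C\|\bar u-\bar u_h\|_\Gamma .
\]
Since $h$ is comparable to $N^{-1}$, the theorem follows.
\end{proof}

\begin{remark}
Any $s\in(1/4,1/2)$ contradicts \eqref{old}. The argument in \cite{CS} bounds the broken energy norm of the boundary lifting by the $L_2(\Gamma)$ norm of its datum, uniformly in $h$. That bound lacks the factor $h_\Gamma^{-1/2}$ of Lemma \ref{lift}. For the meshes and the target of Theorem \ref{counter}, the scheme with $\beta=1$ has error $o(h^{1/2})$ by Corollary \ref{rates}(i). We do not claim that admissibility is necessary when $\beta=0$.
\end{remark}

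\end{document}
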